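# Measuring Inconsistency on Many Small Subpopulations Under Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A user of a private database wants to know how inconsistent its own segment of the data is, under its own constraints. The minimum repair measure answers this question and has sensitivity 1, but it is not a count. For $k$ such queries on $n$ tuples, the known general mechanisms have error about $\min(\sqrt k,\sqrt n)$, which is uninformative for smaller segments.

We remove this barrier for every statistic of sensitivity 1. Consider $k$ queries given in advance, each on a subpopulation defined by a public predicate over a universe of size $N$. The subpopulations may overlap arbitrarily. For every fixed $\zeta>0$, our $(\varepsilon,\delta)$-differentially private mechanism answers a query on $s$ tuples with error $\zeta s+\mathrm{poly}(\log(kN/\delta)/\varepsilon)$, simultaneously for all queries. Such a guarantee was previously known for linear queries. We apply it to the minimum repair measure and to the logarithm of the number of repairs. The mechanism takes exponential time. Assuming sufficiently strong pseudorandom functions, we prove that no polynomial-time mechanism has the same guarantee, even when the universe has polynomial size and the queries are easy to evaluate.

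**Keywords:** Differential privacy, Inconsistency measures, Query release

## 1 Introduction

Differential Privacy (DP) prevents the users of a database from inspecting it, and so from judging its quality. Mohapatra, Gilad, He, and Kimelfeld [1] proposed releasing *inconsistency measures* [2] instead. They motivated this with a data marketplace, where a buyer checks a dataset against integrity constraints before paying. Their most accurate estimates are for the repair measure $\mathcal I_R$, the least number of deletions that restores consistency.

Their mechanisms spend the privacy budget on a single score. A marketplace, however, has many buyers. One cares about the patients of a clinic, another about an age group, and each has its own rules. Even a single buyer may hold many conditional dependencies [3], each applying to a small segment.

Existing tools do not handle this workload. Dividing the budget among $k$ queries costs error of order $\sqrt k$. General mechanisms for low-sensitivity queries [4, 5] replace this by about $\sqrt n$, where $n$ is the size of the *whole* database. For counts, the PREM mechanism [6] has an error that scales with the size $s$ of the segment. Its analysis splits the data into parts and adds up the answers on the parts. This fails for $\mathcal I_R$, since consistent parts can have a very inconsistent union.

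We show that additivity is unnecessary. Table 1 compares the guarantees.

| Mechanism | Queries | Error on a segment of $s$ tuples |
|---|---|---|
| Noise addition with composition [4] | sensitivity 1 | $\sqrt k\cdot\mathrm{polylog}$ |
| Boosting or median mechanism [4, 5] | sensitivity 1 | $\sqrt n\cdot\mathrm{polylog}$ |
| PREM [6] | linear | $\zeta s+\mathrm{polylog}/\zeta$ |
| This work | sensitivity 1 | $\zeta s+(\mathrm{polylog}/\zeta)^{O(1/\zeta)}$ |

*Table 1: Error over $k$ queries at constant $\varepsilon$. The logarithms are of $k$, $N$, and $1/\delta$. The second and fourth rows take exponential time.*

Our mechanism replaces the real tuples by synthetic ones, one group at a time, starting with those that appear in the most queries. The replacement is chosen to fit the real tuples that remain. This choice is private if the remaining tuples appear much less often than the replaced ones, and we create such a gap by discarding a small fraction of each segment.

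We make three contributions. First, we prove the bound in Table 1 for any workload given in advance whose segments are defined by public predicates. Second, we apply it to inconsistency measures. For fixed $\zeta$, it estimates the fraction of tuples that must be deleted to within $\zeta$, on all segments of the workload above a polylogarithmic size. For constraints on pairs whose combined conflict graph has bounded degree, it gives an error relative to the measure itself. Third, we prove under a cryptographic assumption that the general result has no polynomial-time counterpart.

These are feasibility results. The exponents are large, and we report no experiments.

## 2 Preliminaries

### 2.1 Database and Constraints

Let $U$ be a public set of $N\ge2$ possible tuples, including their identifiers. A database is a set $D\subseteq U$. We write $L=\lceil\log_2N\rceil+1$.

A constraint set $\Sigma$ is *anti-monotonic* if the empty database satisfies it and deletions preserve satisfaction. Denial constraints (DCs) of every arity are anti-monotonic. For DCs on pairs of tuples, the *conflict graph* has vertex set $D$ and an edge for each violating pair. Whenever we discuss DCs on pairs, we assume that no tuple is inconsistent by itself.

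### 2.2 Inconsistency Measures

The measure $\mathcal I_R(D,\Sigma)$ is the least number of tuples whose deletion makes $D$ satisfy $\Sigma$. For DCs on pairs, it is the vertex cover number of the conflict graph. In that case, $\mathcal I_{MI}$ counts the edges, $\mathcal I_P$ the non-isolated vertices, and $\mathcal I_{MC}$ the maximal independent sets, which are the repairs [1, 2].

### 2.3 Differential Privacy

Two databases are neighbors if they differ by the addition or removal of one tuple. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if
$$\Pr[\mathcal M(D)\in O]\le e^\varepsilon\Pr[\mathcal M(D')\in O]+\delta$$
for all neighbors $D,D'$ and all events $O$. Throughout, $0<\varepsilon\le1$ and $0<\beta,\delta,\zeta,\eta\le1/2$.

**Exponential mechanism [7].** Suppose that the scores of the candidates in a finite set $\mathcal Z$ have sensitivity at most $\lambda/2$. Choosing a candidate with probability proportional to $\exp(\text{score})$ is $(\lambda,0)$-DP. With probability at least $1-\xi$, the chosen score is within $\ln(|\mathcal Z|/\xi)$ of the maximum.

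## 3 Inconsistency Measures on Subpopulations

**Problem setup.** A *scoped query* is a pair $(S,f)$ with $S\subseteq U$ and $f:2^U\to\mathbb R$ such that
$$|f(X)-f(X')|\le|(X\triangle X')\cap S|\qquad\text{for all }X,X'\subseteq U.$$
Thus $f$ is an arbitrary sensitivity-1 statistic of the tuples in the *scope* $S$. We are given public scoped queries $(S_1,f_1),\dots,(S_k,f_k)$ and want to release every $f_j(D)$. The sizes $s_j=|D\cap S_j|$ are private.

**Sensitivity analysis.** It is shown in [1] that $\mathcal I_R$ has sensitivity 1 and that $\mathcal I_{MC}$ has exponential sensitivity. Taking a logarithm resolves the latter problem.

**Proposition 1.** *For anti-monotonic $\Sigma$, the function $X\mapsto\mathcal I_R(X\cap S,\Sigma)$ is a query with scope $S$. For DCs on pairs, so is $X\mapsto\log_2\mathcal I_{MC}(X\cap S,\Sigma)$.*

All omitted proofs are in Appendix A. Our main result is the following.

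**Theorem 1.** *For any $k$ scoped queries given in advance, there is an $(\varepsilon,\delta)$-DP mechanism whose answers satisfy, on every $D$ and with probability at least $1-\beta$,*
$$|y_j-f_j(D)|\le\zeta s_j+\left(\frac{\ln(kN/(\beta\delta))}{\zeta\varepsilon}\right)^{O(1/\zeta)}\qquad\text{for all }j.$$

We derive it from a statement that identifies the source of the error $\zeta s_j$.

**Theorem 2.** *Let $J\ge2$ be an integer and $\Gamma=J\ln(kN/(\beta\delta))/(\eta\varepsilon)$. For any $k$ scoped queries given in advance, Algorithm 2 is $(\varepsilon,\delta)$-DP. On every $D$, with probability at least $1-\beta$, every $j$ has a partition $C_0,\dots,C_{J-1}$ of $U$ such that*
$$\Big|y_j-\frac1J\sum_{\sigma=0}^{J-1}f_j(D\setminus C_\sigma)\Big|\le\eta s_j+\Gamma^{O(J)}.$$

*Proof of Theorem 1.* We have $\sum_\sigma|f_j(D\setminus C_\sigma)-f_j(D)|\le\sum_\sigma|D\cap S_j\cap C_\sigma|=s_j$. Take $J=\lceil2/\zeta\rceil$ and $\eta=\zeta/2$. ∎

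**Challenges.** The difficulty is that tuples appear in very different numbers of scopes.

**Example 1.** Each of $k$ branches holds $s$ tuples and checks them against the same $s$ master tuples. A branch tuple affects one query, but a master tuple affects all $k$. When $k\gg s^2$, both $\sqrt k$ and $\sqrt n$ exceed the size of a scope. Synthesizing the master tuples on their own does not help, since the answers depend on how they match the branches.

Here one can select synthetic master tuples by scoring them against many real branches. A branch tuple has little effect on this score, so the selection is private. A general workload has no such split. Its frequencies can fill every scale, and the frequencies that matter are those among the hard queries, which depend on $D$.

## 4 DP Group Replacement

### 4.1 Tests and Counts

Our mechanism reads $D$ through two kinds of steps.

- A *$\lambda$-test with footprint $A\subseteq U$* is a coin flip whose bias depends only on $D\cap A$. The probability of each outcome changes by a factor of at most $e^\lambda$ between neighbors. On heads, every element of $A$ is *charged* $\lambda^2$. Tails is free.
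- A *$\lambda$-selection* is a $(\lambda,0)$-DP step with finitely many outcomes. It charges $\lambda^2$ to every element of $U$.

Let $\rho=(\varepsilon/(8\ln(3/\delta)))^2$. The next lemma is a form of individual charging [8, 9].

**Lemma 1.** *Consider a bounded number of tests and selections, each determined by the earlier outcomes and each with $\lambda\le\sqrt\rho$. If every element is charged at most $\rho$ along every sequence of outcomes, then the sequence of outcomes is $(\varepsilon,\delta)$-DP.*

We also need rough counts of adaptively chosen sets. The following is an online, constant-factor relative of PREM [6].

**Lemma 2.** *There is a procedure $\mathsf{Count}$ that answers up to $Q$ adaptively chosen sets $A\subseteq U$ with numbers in $[0,N]$. It uses only tests with $\lambda\le\sqrt\rho$ and always charges each element at most $\rho/3$. With probability at least $1-\beta/2$, all its answers satisfy*
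$$|D\cap A|/16-E\le\mathsf{Count}(A)\le|D\cap A|,\tag{1}$$
*where $1\le E=O\big(L^2\ln(QN/\beta)/\sqrt\rho\big)$.*

We fix the following parameters:
$$\gamma=\frac{\eta}{1152L},\qquad T=\Big\lceil\frac{\ln 2k}{\gamma^2}\Big\rceil,\qquad R=32TL+1,\qquad K=L^2RJT,$$
$$H=\frac{L+\ln(6K/\beta)}{\gamma^2},\qquad\lambda=\sqrt{\frac{\rho}{3K}},\qquad\Lambda=\frac{4KH}{\lambda},\qquad c_0=32TE+\frac{T^2\Lambda^J}{\lambda^2}.$$
A single instance of $\mathsf{Count}$ is used throughout, with $Q=k(KN+1)$. Each of $1/\gamma,T,R,K,H,1/\lambda,\Lambda,E$ is at most $\Gamma^{O(1)}$. Hence $c_0\le\Gamma^{O(J)}$.

### 4.2 Replacing One Group

Algorithm 1 receives a number $c\ge c_0$ and a set of *active* queries $(S_j,F_j)$ with values in $[-c,c]$. It also receives public positive weights $w(u)$, sets $G\subseteq V\subseteq U$, and a threshold $\omega\le1$ such that
$$\omega<w(u)\le\Lambda^{J-1}\omega\quad(u\in G),\qquad\qquad w(u)\le\omega/\Lambda\quad(u\in V\setminus G).\tag{2}$$
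The weight $w(u)$ is the frequency with which $u$ is allowed to appear in sampled queries. The goal is to approximate $F_j(D\cap V)$ by a public function of $Y=D\cap(V\setminus G)$ alone.

The algorithm chooses synthetic sets $Z_1,\dots,Z_T\subseteq G$. For $X\subseteq V$ and a sign $b\in\{-1,1\}$, define
$$e_{j,t}(X)=\frac{F_j(X)-F_j(Z_t\cup(X\setminus G))}{2c},\qquad p_t(j,b;X)=\frac1{8k}\exp\Big(\gamma\sum_{t'<t}\big(b\,e_{j,t'}(X)-17\gamma\big)\Big).$$
Thus $p_t$ is large for the queries on which the earlier synthetic sets were inaccurate. Sampling such queries and responding to them is the approach of [4, 10]. Here the response also depends on private data, namely $Y$.

> **Algorithm 1: Replace the group $G$**
>
> Set $m=cK/\omega$ and $M=\lceil mH\rceil$. For each *round* $t=1,\dots,T$:
>
> 1. Set $\mathit{Ret}=\emptyset$ and $\mathit{hits}(u)=0$ for all $u$. Start an empty sample.
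> 2. Make $M$ sweeps over all pairs $(j,b)$. If $j$ is still active, flip a coin with heads probability $\min\{1/2,\ p_t(j,b;(D\cap V)\setminus\mathit{Ret})\}$. On heads:
>    - Add $(j,b,\mathit{Ret})$ to the sample, with the current value of $\mathit{Ret}$.
>    - Increment $\mathit{hits}(u)$ for all $u\in(S_j\cap V)\setminus\mathit{Ret}$.
>    - *Retire* every $u$ with $\mathit{hits}(u)\ge Mw(u)$ by adding it to $\mathit{Ret}$.
>    - If $\mathit{Ret}$ grew, deactivate every active $i$ with $\mathsf{Count}(S_i\cap\mathit{Ret})\ge c/(32T)$.
> 3. Choose $Z_t$ among the sets $Z\subseteq G$ with $|Z|\le m$, with probability proportional to $\exp(\mathrm{score}(Z))$, where
> $$\mathrm{score}(Z)=\frac1{2c}\sum_{(j,b,B)\text{ in the sample}}b\,F_j\big(Z\cup(Y\setminus B)\big).$$
>
> For every $j$ that is still active, return the function $F'_j(X)=\frac1T\sum_tF_j(Z_t\cup X)$.

Each $F'_j$ again has scope $S_j$ and values in $[-c,c]$. Write $w(D)=\sum_{u\in D}w(u)$.

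**Lemma 3.** *The following holds outside an event of conditional probability at most $\beta/(2K)$ per round. Suppose that (1) holds, that $w(D)\le cK$, and that $s_j\le c$ for all input queries. Then:*

*(a) every query that remains active satisfies $|F'_j(Y)-F_j(D\cap V)|\le36\gamma c$;*

*(b) in each round, every retired element has weight at most 1, and the retired elements of $D$ have total weight at most $c$.*

### 4.3 Finding the Groups

Two tasks remain: creating the gap in (2), and finding weights under which a query stays active. For the first, we discard every $J$-th scale of weights, as in the shifting technique [11]. For the second, we double the weights of retired elements and start again, in the spirit of iterative reweighting [12]. Restarting from the original queries keeps errors from accumulating across iterations.

Given weights in $[1/N,2]$, the *scale* of $u$ is $\lfloor\log_\Lambda(2/w(u))\rfloor\in\{0,\dots,L-1\}$. Let $C_\sigma$ be the set of elements whose scale is congruent to $\sigma$ modulo $J$. Removing these scales splits $\{0,\dots,L-1\}$ into at most $L$ intervals, each with at most $J-1$ scales. The elements whose scales lie in one interval form a *group*.

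Order the groups by increasing scale. For a group $G$ whose interval ends at $i$, let $\omega=2\Lambda^{-(i+1)}$, and let $V$ be the union of $G$ and all later groups. The later groups have scale at least $i+2$, so (2) holds.

> **Algorithm 2: Release of scoped queries**
>
> Assign query $j$ to the *class* $c=2^ic_0$, where $i\ge0$ is the least integer with $c\ge16(\mathsf{Count}(S_j)+E)$.
>
> For each class, set $w\equiv1/N$ and run $R$ *iterations* of the following steps.
>
> 1. For each $\sigma=0,\dots,J-1$, run a *pass*:
>    - Activate all queries of the class. Let $F_j$ be $f_j-f_j(\emptyset)$, clipped to $[-c,c]$.
>    - For each group of $U\setminus C_\sigma$ in order, run Algorithm 1 and replace $F_j$ by $F'_j$.
>    - For every $j$ that is still active, record $y_{j,\sigma}=f_j(\emptyset)+F_j(\emptyset)$.
> 2. Set $w(u)\leftarrow\min\{2,2w(u)\}$ for every $u$ that was retired at any time in this iteration.
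>
> Output $y_j=\frac1J\sum_\sigma y_{j,\sigma}$ from the first iteration in which $j$ was never deactivated, or 0 if there is none.

Since $16(N+E)\le c_0N$, there are at most $L$ classes. There are therefore at most $K$ rounds in total. The set $\mathit{Ret}$ grows at most $N$ times per round, so $\mathsf{Count}$ is called at most $Q$ times.

**Privacy analysis.** Retirement limits each tuple to $c\Lambda^J$ sampled queries per round, and each costs at most $(T/c)^2$. The gap makes the scores insensitive to each tuple of $Y$. The counters are public, so these bounds hold on every execution, and Lemma 1 applies.

**Utility analysis.** Each deactivation of a query doubles the weights of at least $c/(32T)$ of its at most $c$ tuples. A weight can double only $L$ times, so every query survives some iteration. Meanwhile, the total weight of $D$ grows by at most $c$ per round. Appendix A.5 gives both arguments in full and completes the proof of Theorem 2.

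## 5 Estimating the Measures

**Corollary 1.** *Let $\Sigma_1,\dots,\Sigma_k$ be anti-monotonic constraint sets with scopes $S_1,\dots,S_k$, and let $r_j=\mathcal I_R(D\cap S_j,\Sigma_j)$.*

*(a) All $r_j$ can be released with the guarantee of Theorem 1. For DCs on pairs, so can all $\log_2\mathcal I_{MC}(D\cap S_j,\Sigma_j)$.*

*(b) For DCs on pairs, there is an $(\varepsilon,\delta)$-DP mechanism such that, with probability at least $1-\beta$,*
$$|y_j-r_j|\le\zeta r_j+\eta s_j+\left(\frac{\ln(kN/(\beta\delta))}{\zeta\eta\varepsilon}\right)^{O(1/\zeta)}\qquad\text{for all }j.$$

Neither part assumes a degree bound. In (b), $\eta$ does not appear in the exponent. So, for fixed $\zeta$, the estimate has relative error $O(\zeta)$ on every segment above a polylogarithmic size in which an inverse-polylogarithmic fraction of the tuples must be deleted.

When the conflicts have bounded degree, we can treat the conflicts themselves as records. This removes the dependence on segment size, even for constraints over the whole table. One use is comparing many subsets of a large collection of mined DCs.

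**Corollary 2.** *Let $\Sigma_1,\dots,\Sigma_k$ be sets of DCs on pairs, let $\theta\ge1$ be a public integer, and let $\mathcal I$ be any of $\mathcal I_R$, $\mathcal I_P$, $\mathcal I_{MI}$, and $\log_2\mathcal I_{MC}$. There is a mechanism that is $(\varepsilon,\delta)$-DP on all databases and has the following property. If the conflict graph of $D$ under $\bigcup_j\Sigma_j$ has maximum degree at most $\theta$, then with probability at least $1-\beta$,*
$$|y_j-\mathcal I(D,\Sigma_j)|\le\zeta\,\mathcal I(D,\Sigma_j)+\left(\frac{\theta\ln(kN/(\beta\delta))}{\zeta\varepsilon}\right)^{O(\theta^2/\zeta)}\qquad\text{for all }j.$$

## 6 Limitations

**The relative term.** A purely polylogarithmic error is impossible already for counts, by reconstruction attacks [13].

**Pure DP.** Theorem 1 needs $\delta>0$, by a packing argument of the kind given by De [14]. In a universe of size $O(n)$, take $2^{4n}$ databases of size $n$ at pairwise distance at least $n$, indexed by $\{0,1\}^{4n}$. Let $f_j$ be the distance to the nearest of them whose $j$-th bit is 0. Answers with error below $n/2$ identify the database. Doing so with probability $1/2$ under $(1,0)$-DP would require $2^{4n}e^{-2n}/2\le1$, which is false.

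**Running time.** Linear queries can be released in time polynomial in $N$ and $k$ [6, 15]. Theorem 1 has no such implementation, even for easily computed queries. We use the following assumption.

**Assumption 1.** There is a polynomial-time pseudorandom function with $\kappa$-bit keys such that, for all large $\kappa$, no algorithm running in time $2^{\kappa^{2/3}}$ distinguishes it from a random function with advantage $2^{-\kappa^{2/3}}$.

**Theorem 3.** *Consider mechanisms that receive $n$, a database over a universe of size at most $n^2$, and $n^{2+o(1)}$ sensitivity-1 queries given as circuits of size $\mathrm{poly}(n)$. Under Assumption 1, no such mechanism runs in polynomial time, is $(1,n^{-2})$-DP, and, for all large $n$, answers all queries on every database of size $n$ with error below $n/10$ with probability at least $2/3$.*

The proof adapts Ullman's construction [16]. We spread each secret key over $o(\log n)$ tuples. This makes the universe small and keeps the cost of group privacy at $n^{o(1)}$.

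## 7 Related Work

*Differential privacy.* The closest results are PREM [6] and boosting for queries [4]. Theorem 1 combines the dependence on segment size of the first with the generality of the second. PREM has a much better dependence on $\zeta$ and is efficient. For scopes comparable to the whole database, the $\sqrt n$ bound of [4, 5] is better than ours. Private multiplicative weights [15] has also been extended to convex minimization [17] and to linear queries over a join [18], using the structure of those queries. The new part of our mechanism is the replacement of one group against the remaining private data, together with the way the groups are found.

*Data repair.* The measures are those studied in [2]. Their private estimation was introduced in [1], with polynomial-time, pure-DP mechanisms for one constraint set and a factor-2 approximation of $\mathcal I_R$. We use approximate DP and exponential time to handle large workloads and to estimate $\mathcal I_R$ itself.

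## 8 Future Work

We do not know whether the exponent in Theorem 1 must grow with $1/\zeta$, or whether the queries can arrive online. We also leave open whether $\mathcal I_R$ can be released for arbitrary sets of DCs with error $\zeta\,\mathcal I_R+\mathrm{polylog}$. Corollary 1 has the extra term $\eta s_j$, and Corollary 2 assumes a degree bound. The obstacle is that the tuples involved in violations form a private set, whereas retirement relies on public scopes.

## 9 Conclusions

For a workload of sensitivity-1 statistics on publicly defined subpopulations, approximate DP permits an error of any fixed fraction of each subpopulation's size, plus a polylogarithmic term. In particular, one privacy budget suffices in principle to assess the consistency of many small, overlapping segments of a database.

## A Theorems and Proofs

### A.1 Proof for Proposition 1

Adding a tuple cannot decrease $\mathcal I_R$, by anti-monotonicity. It increases $\mathcal I_R$ by at most 1, since the new tuple can be deleted.

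Let $\mu(\mathcal G)$ count the maximal independent sets of a graph $\mathcal G$. Distinct maximal independent sets of an induced subgraph extend to distinct ones of $\mathcal G$. Hence $\mu$ does not decrease when vertices are added.

The maximal independent sets that avoid a vertex $v$ are maximal in $\mathcal G-v$. Those that contain $v$ correspond to the maximal independent sets of $\mathcal G$ with $v$ and its neighbors removed. Therefore $\mu(\mathcal G-v)\le\mu(\mathcal G)\le2\mu(\mathcal G-v)$. ∎

### A.2 Proof for Lemma 1

Let $D,D'$ differ in $u$, and put $a=1/(4\sqrt\rho)=2\ln(3/\delta)/\varepsilon\ge2$. Fix the earlier outcomes. Let $\ell$ be the ratio of the probabilities of the next outcome under $D$ and $D'$, and let $\mathbb E'$ denote expectation under $D'$. We claim that
$$\mathbb E'\big[\ell^a\exp(-8a^2\cdot\text{charge to }u\text{ in this step})\big]\le1.\tag{3}$$

The parameter $\lambda$ of the step satisfies $a\lambda\le1/4$. Hence $|\ell-1|\le1.1\lambda$, and Taylor's theorem gives $\ell^a\le1+a(\ell-1)+a^2(\ell-1)^2$. Since $\mathbb E'\ell=1$, we get $\mathbb E'\ell^a\le1+a^2\,\mathbb E'(\ell-1)^2$.

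For a selection, this is at most $1+2a^2\lambda^2$, which proves (3). For a test whose footprint avoids $u$, we have $\ell=1$.

For any other test, let $p,p'$ be the heads probabilities under $D,D'$. We may assume $0<p'<1$. Then $|p-p'|\le1.1\lambda\min\{p',1-p'\}$, and so
$$\mathbb E'(\ell-1)^2=\frac{(p-p')^2}{p'(1-p')}\le3\lambda^2p'.$$
The charge on heads lowers the expectation by at least $p'e^{-1/4}(1-e^{-8a^2\lambda^2})\ge3a^2\lambda^2p'$. This proves (3).

Let $\mathcal L$ be the likelihood ratio of the whole sequence. Applying (3) step by step and using the bound on the total charge gives $\mathbb E'\mathcal L^a\le e^{8a^2\rho}=e^{1/2}$. Thus
$$\Pr_D[\mathcal L>e^\varepsilon]\le e^{-(a-1)\varepsilon}\,\mathbb E'\mathcal L^a\le e^{1/2}\delta/3\le\delta.$$
This holds for both orders of $D$ and $D'$, which gives $(\varepsilon,\delta)$-DP. ∎

### A.3 Proof for Lemma 2

We use updates in the style of Winnow [19]. Put
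$$\nu=\frac{\sqrt{\rho/12}}{L},\qquad Q'=2LQ+8L^2N,\qquad\tau=\frac{\ln(2Q'/\beta)}{\nu}.$$
Each $u\in U$ has a level, initially 0, and a mass $a_u$, initially $1/N$. After $4L$ updates at one level, $u$ moves to the next level and its mass is reset to $1/N$.

On input $A$, process the levels $i=0,\dots,L-1$ in order. Let $B$ be the elements of $A$ currently at level $i$, and put $\pi=\sum_{u\in B}a_u$ and $g=|D\cap B|$. If $B$ is empty, set $\pi_i=0$ and move on. Otherwise:

1. Flip a coin with log-odds $\nu(g-4\pi-\tau)$. On heads, double all masses in $B$ and process level $i$ again.
2. On tails, flip a coin with log-odds $\nu(\pi/4-g-\tau)$. On heads, halve all masses in $B$ and process level $i$ again.
3. If both coins show tails, set $\pi_i=\pi$ and move on.

Return $\sum_i(\pi_i/4-2\tau)$, clipped to $[0,N]$.

Each flip is a $\nu$-test with footprint $B$. An element is updated at most $4L^2$ times, so it is charged at most $4L^2\nu^2=\rho/3$. There are at most $4L^2N$ heads, and hence at most $Q'$ flips.

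With probability at least $1-\beta/2$, no coin with log-odds below $-\nu\tau$ shows heads, and no coin with log-odds above $\nu\tau$ shows tails. Assume this. Then a doubling has $g\ge4\pi$, a halving has $g\le\pi/4$, and two tails imply
$$g/16-3\tau\le\pi/4-2\tau\le g.\tag{4}$$

It remains to show that no element of $D$ reaches level $L$. Let $n_i$ count the elements of $D$ that ever reach level $i$, and suppose $n_i\ge1$. Give an element at level $i$ the potential $a_u-\mathbf 1[u\in D]\log_2a_u$, which is nonnegative. The potentials on entering level $i$ sum to at most $1+n_i\log_2N\le Ln_i$.

A doubling changes the total potential by $\pi-g$, and a halving changes it by $g-\pi/2$. Both changes are at most $-g/2$. Hence the values of $g$ over all updates at level $i$ sum to at most $2Ln_i$. Each promoted element of $D$ contributes $4L$ to this sum, so $n_{i+1}\le n_i/2$. Thus $n_L\le N/2^L<1$.

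The final sets $B$ of a call therefore partition a subset of $A$ that contains $D\cap A$. Summing (4) proves (1) with $E=3L\tau$. ∎

### A.4 Proof for Lemma 3

**The exceptional events.** Fix a round $t$ and condition on everything before it. There are at most $(N+1)^m\le e^{mL}$ candidates. Since $m\ge1$,
$$\gamma^2M\ge mL+\ln(6K/\beta).\tag{5}$$
For a candidate $Z$, define
$$\phi_Z(j,b)=b\,\frac{F_j(D\cap V)-F_j(Z\cup Y)}{2c}\in[-1,1].$$

For a flip of the pair $(j,b)$, let $\tilde p$ be its conditional heads probability and $x\in\{0,1\}$ its outcome. For $|z|\le1$, we have $\mathbb E\,e^{z(x-\tilde p)}\le e^{z^2\tilde p}$. So for any fixed function $\phi$ of $(j,b)$ with values in $[-1,1]$, the process $\exp(\gamma\sum(x-\tilde p)\phi-\gamma^2\sum\tilde p)$ is a supermartingale. By Markov's inequality, except with probability $e^{-\gamma^2M}$,
$$\sum_{\text{flips}}(x-\tilde p)\,\phi\le\gamma\sum_{\text{flips}}\tilde p+\gamma M.\tag{6}$$

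We require three events:

- inequality (6) holds for $\phi=1$;
- inequality (6) holds for $\phi=-\phi_Z$, for all candidates $Z$;
- the score of $Z_t$ is within $\gamma^2M$ of the maximum.

By (5), each fails with probability at most $\beta/(6K)$. Assume that all three hold in every round.

**The invariant.** Write $p_t(j,b)=p_t(j,b;D\cap V)$ for the value with no retired elements removed. We show by induction that, at the start of round $t$,
$$\sum_{j\text{ active}}\ \sum_{b}p_t(j,b)\le1/4.\tag{7}$$
For $t=1$, the sum is at most $2k/(8k)$. Assume (7) for $t$.

Whenever the coin of an active query $j$ is flipped, either $\mathit{Ret}$ is empty or the last count of $S_j\cap\mathit{Ret}$ was below $c/(32T)$. By (1) and $c\ge32TE$,
$$|D\cap S_j\cap\mathit{Ret}|\le16\Big(\frac{c}{32T}+E\Big)\le\frac cT.\tag{8}$$
Removing $\mathit{Ret}$ therefore changes each $e_{j,t'}$ by at most $1/T$, and it changes $\ln p_t$ by at most $\gamma$. By (7), the cap at $1/2$ has no effect, and $e^{-\gamma}p_t\le\tilde p\le e^\gamma p_t$. It follows that
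$$\sum_{\text{flips}}\tilde p\le M/2,\qquad\sum_{\text{flips}}|\tilde p-p_t|\le\gamma M.\tag{9}$$
The right side of (6) is thus at most $2\gamma M$. Taking $\phi=1$ shows that there are at most $M$ heads.

**Part (b).** A retired element has $Mw(u)\le\mathit{hits}(u)\le M$, so $w(u)\le1$. Each heads outcome increments the counters of at most $c$ elements of $D$. Hence $\sum_{u\in D\cap\mathit{Ret}}Mw(u)\le Mc$.

**The selected set.** By (2), the true group $Z^*=D\cap G$ has size at most $w(D)/\omega\le m$. It is therefore a candidate, and $Z^*\cup Y=D\cap V$. By (8), using $Y\setminus B$ in place of $Y$ changes each term of a score by at most $1/(2T)$. Writing $\phi=\phi_{Z_t}$, we get
$$\sum_{\text{flips}}x\,\phi\le\mathrm{score}(Z^*)-\mathrm{score}(Z_t)+\frac MT\le\gamma^2M+\frac MT\le\gamma M.$$
Inequality (6) for $-\phi$ and the bounds (9) now give $\sum_{\text{flips}}p_t\,\phi\le4\gamma M$.

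Let $P$ be the total of $p_t$ over the pairs that stay active throughout the round, and let $P'$ be the total over those deactivated in it. Then $P+P'\le1/4$. The former pairs are flipped exactly $M$ times, and the latter at most $M$ times. Since $\phi\ge-1$,
$$\sum_{\text{surviving }(j,b)}p_t\,\phi\le4\gamma+P'.$$
By definition, $p_{t+1}=p_t\,e^{\gamma\phi-17\gamma^2}$. Using $e^{\gamma\phi}\le1+\gamma\phi+\gamma^2$,
$$\sum_{\text{surviving }(j,b)}p_{t+1}\le e^{-17\gamma^2}\big((1+\gamma^2)P+4\gamma^2+\gamma P'\big)\le e^{-17\gamma^2}\,\frac{1+17\gamma^2}{4}\le\frac14.$$
This proves (7) for $t+1$.

**Part (a).** If $j$ is active at the end, then $p_{T+1}(j,b)\le1/4$ for both signs. Taking logarithms,
$$\Big|\frac1T\sum_te_{j,t}(D\cap V)\Big|\le17\gamma+\frac{\ln2k}{\gamma T}\le18\gamma.$$
The left side equals $|F_j(D\cap V)-F'_j(Y)|/(2c)$. ∎

### A.5 Proof for Theorem 2

**Privacy.** The classes, weights, counters, retired sets, active sets, functions $F_j$, and outputs are all determined by the outcomes of the steps that read $D$. We bound the charges along an arbitrary sequence of outcomes.

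In a round, $\mathit{hits}(u)\le Mw(u)+1$. Also, $M\omega\le2cKH=c\lambda\Lambda/2$. By (2) and $c\ge2/\lambda$,
$$\mathit{hits}(u)\le c\Lambda^J\quad(u\in V),\qquad\qquad\mathit{hits}(u)\le c\lambda\quad(u\in V\setminus G).$$

Consider a flip in step 2. One tuple changes each $e_{j,t'}$ by at most $1/c$, so it changes the logarithm of the heads probability by at most $T/c$. The same bound holds for tails, because the heads probability is at most $1/2$. The flip is thus a $(T/c)$-test with footprint $(S_j\cap V)\setminus\mathit{Ret}$, and $T/c\le\lambda$. In one round, these tests charge an element at most $c\Lambda^J(T/c)^2\le\lambda^2$.

In step 3, only tuples in $V\setminus G$ affect the scores. Such a tuple affects at most $c\lambda$ terms, each by at most $1/(2c)$. The scores have sensitivity at most $\lambda/2$, so this step is a $\lambda$-selection.

Including $\mathsf{Count}$, the total charge is at most $2K\lambda^2+\rho/3=\rho$. Lemma 1 gives $(\varepsilon,\delta)$-DP.

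**Utility.** With probability at least $1-\beta$, inequality (1) always holds and no exceptional event of Lemma 3 occurs. Assume this. The class $c$ of query $j$ then satisfies
$$s_j\le c\le32s_j+c_0.$$

Fix a class. Initially $w(D)\le1$. By Lemma 3(b), each round contributes at most $c$ to the increase of $w(D)$ at the end of its iteration. Fewer than $K$ rounds precede any iteration. By induction, $w(D)\le1+c(K-1)\le cK$ in every iteration, so Lemma 3 applies to every call of Algorithm 1.

Suppose that $j$ is deactivated in some iteration. By (1), at least $c/(32T)$ elements of $D\cap S_j$ were retired in it. Their weights are at most 1 by Lemma 3(b), so they are doubled. Weights lie in $[1/N,2]$, so the elements of $D\cap S_j$ undergo at most $cL$ doublings in total. Hence $j$ is deactivated in at most $32TL<R$ iterations.

Take the first iteration in which $j$ is never deactivated, and let $C_0,\dots,C_{J-1}$ be its partition. In pass $\sigma$, the first call has $V=U\setminus C_\sigma$. Since $s_j\le c$, clipping does not affect the initial value, which is $F_j(D\cap V)=f_j(D\setminus C_\sigma)-f_j(\emptyset)$.

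The set $Y$ of each call is the set $D\cap V$ of the next, and the last call has $Y=\emptyset$. Summing Lemma 3(a) over at most $L$ calls gives
$$|y_{j,\sigma}-f_j(D\setminus C_\sigma)|\le36\gamma cL=\frac{\eta c}{32}\le\eta s_j+c_0.$$
Averaging over $\sigma$ completes the proof. ∎

### A.6 Proof for Corollary 1

Part (a) follows from Proposition 1 and Theorem 1.

For (b), we use a theorem of Erdős and Gallai [20]. It states that a graph with vertex cover number $r$ and no isolated vertices has at most $2r$ vertices, provided that deleting any edge lowers its cover number. Apply it to an edge-minimal subgraph of the conflict graph with cover number $r_j$. This gives a set $W\subseteq D\cap S_j$ with $|W|\le2r_j$ and $\mathcal I_R(W,\Sigma_j)=r_j$.

For every partition, it follows that $r_j-|W\cap C_\sigma|\le f_j(D\setminus C_\sigma)\le r_j$. The average in Theorem 2 is therefore within $2r_j/J$ of $r_j$. Take $J=\lceil2/\zeta\rceil$. ∎

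### A.7 Proof for Corollary 2

We combine degree truncation [21] with propose-test-release [22], similarly to [23]. Degrees refer to the conflict graph under $\bigcup_j\Sigma_j$. Let $d(D)$ be the least number of deletions that leave maximum degree at most $\theta$. This function has sensitivity 1. Put
$$t=\Big\lceil\frac4\varepsilon\ln\frac1{\beta\delta}\Big\rceil,\qquad g=(t+1)(\theta+t).$$
Let $\mathcal E(D)$ be the set of edges whose endpoints both have degree at most $\theta+t$. We view it as a database over the universe $U\times U$, with each edge oriented by a fixed order.

The mechanism aborts if $d(D)+\mathrm{Lap}(2/\varepsilon)>t/2$. Otherwise, it applies Theorem 1 to $\mathcal E(D)$ with parameters $\varepsilon/(2g)$, $\delta/(2g)$, $\beta/2$, and $\zeta/(4\theta^2)$, and doubles the answers. Scope $j$ consists of the oriented pairs that violate $\Sigma_j$. Query $j$ is half of the measure $\mathcal I$ of the graph formed by the edges in this scope.

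These are scoped queries, since one edge changes each measure by at most 2. For $\log_2\mathcal I_{MC}$, compare both graphs to the graph without one endpoint of that edge, as in Appendix A.1.

*Privacy.* Let $D^+=D\cup\{v\}$. If $d(D^+)>t$, then $d(D)\ge t$, and both runs abort with probability at least $1-\delta/2$. Otherwise, at most $t$ vertices have degree above $\theta+t$ in $D^+$. Every edge of $\mathcal E(D)\triangle\mathcal E(D^+)$ touches $v$ or one of these vertices, so there are at most $g$ such edges. Group privacy and composition give $(\varepsilon,\delta)$-DP.

*Utility.* Under the degree assumption, $d(D)=0$. The mechanism then aborts with probability at most $\beta/2$, and $\mathcal E(D)$ contains all edges. Scope $j$ holds $s_j=\mathcal I_{MI}(D,\Sigma_j)$ of them. A greedy choice finds an induced matching with at least $s_j/(2\theta^2)$ edges in their graph. Each of the four measures is at least the size of an induced matching. Hence $s_j\le2\theta^2\,\mathcal I(D,\Sigma_j)$, and the bound follows. ∎

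### A.8 Proof for Theorem 3

**Fingerprinting codes.** For $B$ users, Tardos [24] gives an efficiently sampled code $(x_{ij})\in\{0,1\}^{B\times k}$, with $k=O(B^2\log B)$, and an efficient tracing algorithm. Call a word *feasible* if it agrees with every constant column of the code. The code has two properties.

- For any strategy that sees all rows, the probability that its word is feasible and nobody is accused is $o(1)$.
- For any strategy that does not see row $i$, user $i$ is accused with probability at most $B^{-2}$.

**Construction.** Let $B=2^\ell$, $d=\lceil\ell^{0.6}\rceil$, and $n=5dB$. Fix a set $I$ of $5d$ points in the field $\mathbb F_B$. Let $U=[B]\times I\times\mathbb F_B$, so that $|U|\le n^2$.

Identify a key of $\kappa=d\ell$ bits with a polynomial $P$ over $\mathbb F_B$ of degree below $d$. Let $h_P$ be the pseudorandom function with this key, with one-bit outputs, and put $W_{i,P}=\{(i,a,P(a)):a\in I\}$. For $P\ne P'$, the sets $W_{i,P}$ and $W_{i,P'}$ differ in more than $8d$ elements.

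Choose independent random keys $P_1,\dots,P_B$. Set $D=\bigcup_iW_{i,P_i}$ and $z_{ij}=x_{ij}\oplus h_{P_i}(j)$. Writing $X_i$ for the elements of $X$ with first coordinate $i$, define
$$f_j(X)=\sum_{i=1}^B\max\Big(\{0\}\cup\big\{d-|X_i\triangle W_{i,P}|:\ h_P(j)\oplus z_{ij}=1\big\}\Big).$$
This query has sensitivity 1. For each $i$, at most one $P$ satisfies $|X_i\triangle W_{i,P}|<d$, and Reed–Solomon decoding finds it in polynomial time. So $f_j$ has a polynomial-size circuit, which can be built from the bits $z_{ij}$ alone.

**Attack.** We have $f_j(D)=d\sum_ix_{ij}$. This is 0 on an all-zero column and $n/5$ on an all-one column. Suppose that the mechanism in the theorem exists. Thresholding its answers at $n/10$ gives a feasible word with probability at least $2/3$. For large $B$, a uniformly random user $i$ is therefore accused with probability at least $1/(2B)$.

Now run the mechanism on $D\setminus W_{i,P_i}$, with the same queries. By group privacy for $5d$ tuples, user $i$ is still accused with probability at least
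$$\frac{e^{-5d}}{2B}-\frac{5d}{n^2}=B^{-1-o(1)}.$$
This experiment uses $P_i$ only through oracle calls to $h_{P_i}$. If the oracle is replaced by a random function, the bits $z_{ij}$ of row $i$ become uniform and independent of the code. User $i$ is then accused with probability at most $B^{-2}$.

We have obtained a distinguisher with running time $\mathrm{poly}(B)$ and advantage $B^{-1-o(1)}$. Since $\kappa\ge\ell^{1.6}$, we have $2^{\kappa^{2/3}}=B^{\omega(1)}$, which contradicts Assumption 1. ∎
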